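\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{How Far the Frequency Polygon Rate Can Be Improved for Contractive Nonlinear Autoregressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent {\bf Abstract}. Lardjane proved that the Frequency Polygon estimates the marginal density of $X_t=r(X_{t-1})+\eps_t$ uniformly at the rate $(n^{-1}\log n)^{1/3}$, when $r$ is a contraction and the innovations are centered, with finite variance and a density in $H^2(\R)$. We study how far this rate can be improved, model by model. Let $Q(b)$ be the probability that two independent copies of $r(X_0)$ fall in the same bin of width $b$. Suppose that $r$ is bounded or, more generally, that $r(X_0)$ has a square integrable density outside a bounded interval. Then the local minimax error at the least favourable point has exact order $n^{-3/8}Q(n^{-1/4})^{1/2}$. The uniform error is larger by a factor $O(\sqrt{\log n})$ at most. It is given by the same formula, with $n/\log n$ in place of $n$, if $Q(b)\geq b^\alpha$ for some $\alpha<1$ and all small $b$. The lower bounds hold when $r$ is known, and the upper bounds are reached without knowing $r$. Every exponent between $3/8$ and $1/2$ occurs, and the uniform rate $n^{-1/2}$ can be out of reach even if $r$ is $C^1$ with $1/4\leq r'\leq 1/2$.

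\section{Introduction}

The histogram, the Frequency Polygon \cite{Scott85} and the kernel estimator ignore the order in which the observations arrive. Their theory for time series therefore aims at showing that dependence does no harm, and that the rates known for independent data are preserved \cite{Wu06,PR21}. In this spirit, Lardjane \cite{Lardjane22} obtained the almost sure uniform rate $(n^{-1}\log n)^{1/3}$ for the Frequency Polygon, for stable processes with an additive innovation whose density lies in the Sobolev space $H^2(\R)$. His nonlinear examples are the autoregressions
\begin{equation}\label{nlar}
X_t=r(X_{t-1})+\eps_t,
\end{equation}
where $r$ is an arbitrary contraction. The exponent $1/3$ is the optimal one for independent data with a Lipschitz density. For a density in $H^2$, the corresponding exponent is $3/8$; see \cite{DJKP96}.

Dependence can also help. The marginal density of (\ref{nlar}) is a convolution, and it has been known since Frees \cite{Frees94} that a convolution can often be estimated at the rate $n^{-1/2}$ by estimating its two factors. Such results were obtained for linear processes by Schick and Wefelmeyer \cite{SW07}, for regression models in \cite{EJ12,ST12,SW13}, and for autoregressions with parametric dynamics by Truquet \cite{Truquet19}. They require regularity and non-degeneracy of the regression function, which an arbitrary contraction need not have. Some such condition is to be expected: for sums of powers of independent variables, the convolution estimator is known to slow down, by a logarithmic factor in the case of squares \cite{SW09a,SW09b}. To our knowledge, the best rate that an arbitrary estimator can reach in (\ref{nlar}) has not been determined outside the regular case.

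In this paper we keep Lardjane's assumptions on (\ref{nlar}) and describe this rate through one quantity, the probability $Q(b)$ that two independent copies of $r(X_0)$ share a bin of width $b$. Set
$$
\Psi(b)=b^{3/2}Q(b)^{1/2},\qquad b_n=n^{-1/4},\qquad \beta_n=(n^{-1}\log n)^{1/4}.
$$
Section \ref{sec:est} constructs an estimator, using no knowledge of the model, whose error is of order $\Psi(b_n)$ at each point or, with another bandwidth, $\Psi(\beta_n)$ uniformly. Section \ref{sec:opt} proves local minimax lower bounds around every model, with $r$ known. Under a tail condition which holds for all bounded $r$, the pointwise bounds always match. The uniform bounds then match within a factor $\sqrt{\log n}$, and within a constant if $Q(b)\geq b^\alpha$ for some $\alpha<1$ and all small $b$. In particular, under this tail condition, the pointwise rate $n^{-1/2}$ is attainable if and only if $r(X_0)$ has a square integrable density, and the uniform rate $(n^{-1}\log n)^{3/8}$ can be beaten if and only if $r(X_0)$ has no atom. Section \ref{sec:ex} computes exact rates for several models.\\

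\noindent {\bf Notations.} The letters $c,C$ denote positive constants that may change from line to line, and $u\asymp v$ means $cv\leq u\leq Cv$. Norms $\|\cdot\|_k$ refer to the Lebesgue measure. We write $\tau_yh(x)=h(x-y)$, and we call $\int e^{iux}h(x)dx$ the Fourier transform of $h$. The sample size $n$ is always taken large enough.

\section{Model and assumptions}

We observe $X_0,\dots,X_n$ from the stationary solution of (\ref{nlar}). For constants $\rho<1$ and $K$, we assume:
\begin{itemize}
\item[$\B_1$:] $|r(x)-r(y)|\leq\rho|x-y|$ for all $x,y$, and $|r(0)|\leq K$.
\item[$\B_2$:] The $\eps_t$ are i.i.d., $\E\eps_0=0$ and $\E\eps_0^2\leq K$.
\item[$\B_3$:] $\eps_0$ has a density $p$ with $\|p\|_{H^2}\leq K$.
\end{itemize}
In this section and the next, constants depend only on $\rho$ and $K$ unless otherwise stated. Let $\F_t=\sigma(\eps_s,s\leq t)$ and $\mu_t=r(X_{t-1})$. Let $\nu$ be the law of $\mu_t$, and let $a$ and $\varphi$ be the characteristic functions of $\mu_t$ and $\eps_t$. The marginal density is $f=p*\nu$. For $0<b\leq1$ we have
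$$
Q(b)=\sum_{j\in\Z}\pi_j^2,\qquad \pi_j=\nu(]jb,(j+1)b]).
$$
The assumptions have the following consequences.

\medskip\noindent I. $X_t$ is $\F_t$-measurable and $\E X_0^2\leq C$. Replacing $\eps_0$ by an independent copy $\eps_0'$ moves $X_k$ by at most $\rho^k|\eps_0-\eps_0'|$, so the assumptions of \cite{Lardjane22} hold. Moreover,
\begin{equation}\label{wu}
\E\Big|\sum_{t=1}^m(e^{iu\mu_t}-a(u))\Big|^2\leq Cmu^2.
\end{equation}
This follows from Wu's projection argument \cite{Wu06}. The $t$-th term is the sum over $k\geq1$ of $\E[e^{iu\mu_t}|\F_{t-k}]-\E[e^{iu\mu_t}|\F_{t-k-1}]$. For fixed $k$ these differences are orthogonal, with second moments at most $Cu^2\rho^{2k}$.

\medskip\noindent II. We have $\int(1+u^4)|\varphi|^2\leq C$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{phi}
\int(1+|u|)|\varphi|\leq C,\qquad \int_{|u|\leq1/b}(1+u^2)|\varphi|\leq Cb^{-1/2}.
\end{equation}
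In particular $p,p',f,f'$ are continuous and bounded by $C$.

\medskip\noindent III. Let $\bar Q(b)=\Pb(|\mu-\mu'|\leq b)$, where $\mu,\mu'$ are independent with law $\nu$. Since $\sum_j\pi_j\pi_{j+l}\leq Q(b)$ for all $l$, we have, for every integer $k\geq1$,
\begin{equation}\label{doubling}
Q(b)\leq\bar Q(b),\qquad \bar Q(kb)\leq(2k+1)Q(b).
\end{equation}
Half of the mass of $\nu$ lies in at most $C/b$ bins. Hence $Q(b)\geq cb$ and $\Psi(b)\geq cb^2$.

\medskip\noindent IV. The identity
$$
\E\,(1-|\mu-\mu'|/b)^+=\frac b{2\pi}\int|a(u)|^2\Big(\frac{\sin(ub/2)}{ub/2}\Big)^2du
$$
gives $\int_{|u|\leq1/b}|a|^2\leq C\bar Q(b)/b$. Applying this at the scales $2^{-j}b$ and using the monotonicity of $\bar Q$, we obtain
\begin{equation}\label{energy}
\int_{|u|\leq1/b}|a|^2\leq C\,\frac{Q(b)}b,\qquad \int_{|u|>1/b}u^{-4}|a|^2\leq C\Psi(b)^2.
\end{equation}

Our last assumption serves only to match the upper and lower bounds.
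\begin{itemize}
\item[$\B_4$:] Outside some bounded interval, $\nu$ has a square integrable density.
\end{itemize}
It holds if $r$ is bounded. Since $f$ is bounded, it also holds if $r$ is bi-Lipschitz on each of two half-lines $]-\infty,-A]$ and $[A,\infty[$.

\section{The convolution estimator}\label{sec:est}

Let $m$ be the largest power of two with $2m\leq n$. Divide $[-m,m]$ into the cells on which $\lfloor m^{1/3}\,\mathrm{arsinh}\,z\rfloor$ is constant. There are at most $Cm^{1/3}\log m$ cells, and two points $z,z'$ of one cell satisfy $|z-z'|\leq Cm^{-1/3}(1+|z|)$.

For $1\leq t\leq2m$, consider the times $1\leq s<t$ at which $X_{s-1}$ lies in the same cell as $X_{t-1}$. If there are any, put $w_t=1$ and let $\hat\mu_t$ be the average of the corresponding $X_s$. Otherwise, and in particular if $|X_{t-1}|>m$, put $w_t=\hat\mu_t=0$. Both $w_t$ and $\hat\mu_t$ are $\F_{t-1}$-measurable. With $\hat\eps_t=X_t-\hat\mu_t$ and $\bar e=m^{-1}\sum_{t=m+1}^{2m}w_t\hat\eps_t$, set
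$$
\hat a(u)=\frac1m\sum_{t=1}^mw_te^{iu\hat\mu_t}(1+iu\hat\eps_t),\qquad
\hat\varphi(u)=\frac1m\sum_{t=m+1}^{2m}w_te^{iu(\hat\eps_t-\bar e)}.
$$
The estimator is
$$
\hat f_b(x)=\frac1{2\pi}\int_{-1/b}^{1/b}e^{-iux}\,\hat a(u)\hat\varphi(u)\,du.
$$
The factor $1+iu\hat\eps_t$ is a one-step correction of the kind usual in semiparametric statistics. Together with the centering by $\bar e$, it cancels the first order effect of the prediction errors $\Delta_t=w_t(\hat\mu_t-\mu_t)$. We begin by bounding these errors.

\begin{lemma}\label{lem:D}
Assume $\B_1$--$\B_3$ and let $D=m^{-1}\sum_{t=1}^{2m}(\Delta_t^2+1-w_t)$. Then $\E D\leq Cm^{-2/3}\log^2m$.
\end{lemma}
\noindent {\bf Proof}. We have $w_t=0$ only at the first visit to a cell or when $|X_{t-1}|>m$. Thus $\E\sum(1-w_t)\leq Cm^{1/3}\log m$.

If $w_t=1$, then $\Delta_t$ is an average of terms $r(X_{s-1})-r(X_{t-1})$ plus an average of innovations. The first average is at most $Cm^{-1/3}(1+|X_{t-1}|)$ in modulus, and contributes at most $Cm^{1/3}$ to $\E\sum\Delta_t^2$. For the second, fix a cell and let $S_k$ be the sum of the $\eps_s$, $1\leq s\leq2m$, for which $X_{s-1}$ is one of the first $k$ visits to the cell. This selection is predictable, so $\E S_k^2\leq Kk$. The cell therefore contributes at most $2\sum_{k\leq2m}\E S_k^2/k^2\leq C\log m$. It remains to sum over the cells. $\square$\\

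For a real $\F_m$-measurable random function $\Gamma\in L^2(\R)$, define the martingale average
$$
M_\Gamma(y)=\frac1m\sum_{t=m+1}^{2m}w_t\big[\Gamma(y+\Delta_t-\eps_t)-\Gamma*p\,(y+\Delta_t)\big].
$$

\begin{lemma}\label{lem:M}
Assume $\B_1$--$\B_3$. Let $k\geq2$ and $1\leq T\leq\min(e^k,m/k)$. If the Fourier transform of $\Gamma$ vanishes outside $[-T,T]$, then
$$
\E\big[\|M_\Gamma\|_\infty^k\,\big|\,\F_m\big]^{1/k}\leq C\|\Gamma\|_2\sqrt{k/m}.
$$
\end{lemma}
\noindent {\bf Proof}. We work conditionally on $\F_m$. The Burkholder--Rosenthal inequality, in the form given by Pinelis \cite{Pinelis94}, states that martingale differences $d_t$ satisfy, with an absolute constant $C$,
$$
\E\Big|\sum d_t\Big|^k\leq C^k\Big\{k^{k/2}\,\E\Big(\sum\E[d_t^2|\F_{t-1}]\Big)^{k/2}+k^k\sum\E|d_t|^k\Big\}.
$$
We apply it to $mM_\Gamma(y)$ and integrate in $y$. The $t$-th conditional variance is at most $\Gamma^2*p\,(y+\Delta_t)$, and $\|\Gamma^2*p\|_{k/2}\leq\|\Gamma\|_2^2\|p\|_{k/2}\leq C\|\Gamma\|_2^2$. Also $\|\Gamma\|_\infty\leq T^{1/2}\|\Gamma\|_2$, so that $\|\Gamma\|_k^k\leq T^{k/2-1}\|\Gamma\|_2^k$. By Minkowski's inequality,
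$$
\E\|mM_\Gamma\|_k^k\leq C^k\|\Gamma\|_2^k\,(km)^{k/2}\big\{1+k(kT/m)^{k/2-1}\big\},
$$
and the last factor is at most $1+k$. Bernstein's inequality $\|M_\Gamma'\|_\infty\leq T\|M_\Gamma\|_\infty$ shows that $|M_\Gamma|$ is at least half its maximum on an interval of length $1/T$. Hence $\|M_\Gamma\|_\infty\leq2T^{1/k}\|M_\Gamma\|_k\leq2e\|M_\Gamma\|_k$. $\square$\\

Taking $k=\log m$ and using Markov's inequality, we find that, for $T\leq n^{1/4}$,
\begin{equation}\label{supM}
\|M_\Gamma\|_\infty\leq C\|\Gamma\|_2\sqrt{m^{-1}\log m}\quad\mbox{with probability at least }1-1/m.
\end{equation}
Let $\nu_b$ be the function with Fourier transform $a\mathbf{1}_{[-1/b,1/b]}$. By (\ref{energy}), $\|\nu_b\|_2^2\leq CQ(b)/b$.

\begin{proposition}\label{prop:exp}
Assume $\B_1$--$\B_3$ and let $b_n\leq b\leq1$. There is a random variable $Y$ with $\E Y^2\leq C/n$ such that, with probability at least $1-Cn^{-1/50}$, we have $|\bar e|\leq b$ and
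$$
\sup_x\big|\hat f_b(x)-f(x)-M_{\nu_b}(x+\bar e)\big|\leq C\Psi(b)+Y.
$$
\end{proposition}
\noindent {\bf Proof}. When $w_t=1$ we have $\hat\eps_t=\eps_t-\Delta_t$. Since $|e^{iy}(1-iy)-1|\leq y^2/2$,
\begin{equation}\label{ahat}
|\hat a(u)-a(u)|\leq|U(u)|+(1+u^2)D,
\end{equation}
where
$$
U(u)=\frac1m\sum_{t=1}^m(e^{iu\mu_t}-a(u))+\frac{iu}m\sum_{t=1}^mw_te^{iu\hat\mu_t}\eps_t.
$$
The second sum is a martingale, so (\ref{wu}) gives $\E|U(u)|^2\leq C(1+u^2)/m$.

Write $\bar e=\bar\eps-\bar\Delta$, where $\bar\eps$ and $\bar\Delta$ are the averages of $w_t\eps_t$ and $\Delta_t$ over $m<t\leq2m$. Then $\E\bar\eps^2\leq K/m$ and $\bar\Delta^2\leq D$. By Lemma \ref{lem:D} and Markov's inequality, the event
$$
D\leq m^{-31/48},\qquad \int_{|u|\leq1/b}|U|^2\leq m^{-1/8},\qquad |\bar\eps|\leq b/2
$$
has probability at least $1-Cn^{-1/50}$. We work on this event, on which $|\bar e|\leq b$ and $b^{-1/2}D\leq Cn^{-1/2}$.

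Let $G$ have Fourier transform $\hat a\mathbf{1}_{[-1/b,1/b]}$. Then
\begin{equation}\label{split}
\hat f_b(x)=M_G(x+\bar e)+\frac1m\sum_{t=m+1}^{2m}w_t\,G*p\,(x+\bar e+\Delta_t).
\end{equation}
By (\ref{ahat}), $\|G-\nu_b\|_2^2\leq C(m^{-1/8}+b^{-5}D^2)\leq Cm^{-1/24}$. Hence (\ref{supM}) gives $\|M_G-M_{\nu_b}\|_\infty\leq Cn^{-1/2}$, outside a further event of probability $1/m$.

For the second term of (\ref{split}), put $f_b=\nu_b*p$. By (\ref{ahat}) and (\ref{phi}),
$$
\|G*p-f_b\|_\infty\leq Y_1+Cb^{-1/2}D,\qquad Y_1=\int|\varphi||U|,
$$
and $\E Y_1^2\leq C/m$ by Minkowski's inequality. Again by (\ref{phi}), $f_b$ and $f_b'$ are bounded by $C$, and $f_b''$ by $Cb^{-1/2}$. We replace $G*p$ by $f_b$, and then each $w_t$ by $1$ at a cost of $CD$. What remains is the average of $f_b(x+\bar\eps+\Delta_t-\bar\Delta)$. In its Taylor expansion at $x+\bar\eps$ the linear term vanishes, so it differs from $f_b(x)$ by at most $C|\bar\eps|+Cb^{-1/2}D$. Finally, (\ref{energy}) and the Cauchy--Schwarz inequality give
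$$
\|f_b-f\|_\infty\leq\int_{|u|>1/b}|a||\varphi|\leq C\Psi(b).
$$
Since $n^{-1/2}\leq C\Psi(b)$, the result follows with $Y=Y_1+C|\bar\eps|$. $\square$\\

We can now state the upper bounds. Put
$$
\mathcal{E}_\kappa(T)=\int_{|u|\leq T}|a(u)|^2\log^\kappa(2+|u|)\,du.
$$

\begin{theorem}\label{th:upper}
Assume $\B_1$--$\B_3$ and let $\lambda\geq1$. Each of the following holds with probability at least $1-\lambda^{-2}-Cn^{-1/50}$:
\begin{itemize}
\item[$(i)$] $|\hat f_{b_n}(x)-f(x)|\leq C\lambda\Psi(b_n)$, for any fixed $x$;
\item[$(ii)$] $\|\hat f_{\beta_m}-f\|_\infty\leq C\Psi(\beta_n)+C\lambda n^{-1/2}$;
\item[$(iii)$] $\|\hat f_{b_n}-f\|_\infty\leq C_\kappa\lambda\Psi(b_n)$, provided $\mathcal{E}_\kappa(n^{1/4})\leq K$ for some $\kappa>1$.
\end{itemize}
Moreover, almost surely,
$$
\|\hat f_{\beta_m}-f\|_\infty=O\big(\Psi(\beta_n)+(n^{-1}\log n)^{1/2}\log\log n\big).
$$
\end{theorem}
\noindent {\bf Proof}. By Proposition \ref{prop:exp} and Chebyshev's inequality, we only have to bound $M=M_{\nu_b}$.

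$(i)$ Let $b=b_n$. Since $p$ is bounded and $\|\nu_b'\|_2\leq\|\nu_b\|_2/b$, orthogonality gives $\E[M(y)^2+b^2M'(y)^2]\leq CQ(b)/(nb)=C\Psi(b)^2$ for every $y$. We conclude with $|\bar e|\leq b$ and
$$
\sup_{|y-x|\leq b}M(y)^2\leq\frac Cb\int_{x-b}^{x+b}(M^2+b^2M'^2).
$$

$(ii)$ For $b=\beta_m$ the bound in (\ref{supM}) is at most $C\Psi(\beta_m)$, and $\Psi(\beta_m)\leq C\Psi(\beta_n)$ by (\ref{doubling}).

$(iii)$ Let $T_0=0$ and $T_j=\exp(2^j)$ for $j\geq1$. Write $\nu_{b_n}=\sum_j\Gamma_j$, where $\Gamma_j$ collects the frequencies $T_{j-1}<|u|\leq T_j$. Then $\|\Gamma_j\|_2\leq C_\kappa2^{-j\kappa/2}$, and $\Gamma_j=0$ unless $2^j\leq\log n$. Lemma \ref{lem:M}, with $k=2^j$ and $T=\min(T_j,n^{1/4})$, yields
$$
(\E\|M\|_\infty^2)^{1/2}\leq C_\kappa n^{-1/2}\sum_j2^{j(1-\kappa)/2}\leq C_\kappa\Psi(b_n).
$$

Finally, $\hat f_{\beta_m}$ depends on $n$ only through $m=2^j$. The almost sure bound follows from $(ii)$, with $\lambda=\sqrt j\log j$, and the Borel--Cantelli lemma. $\square$

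\section{Optimal rates of convergence}\label{sec:opt}

Fix a model $(r,p)$ satisfying $\B_1$--$\B_3$. From now on constants may depend on it. Let $\mathcal{N}_n$ be the set of models $(r,\tilde p)$, with the same $r$, such that $\tilde p$ is a centered density, $\|\tilde p-p\|_{H^2}\leq1$, and the quantile functions of $p$ and $\tilde p$ differ by at most $n^{-2/5}$. A tilde marks the objects attached to such a model. The local minimax errors, at the least favourable point and in the uniform norm, are
\begin{eqnarray*}
R_n&=&\sup_x\,\inf\Big\{e>0:\ \exists\hat f,\ \sup_{\mathcal{N}_n}\tilde\Pb\big(|\hat f(x)-\tilde f(x)|>e\big)\leq1/4\Big\},\\
R_n^\infty&=&\inf\Big\{e>0:\ \exists\hat f,\ \sup_{\mathcal{N}_n}\tilde\Pb\big(\|\hat f-\tilde f\|_\infty>e\big)\leq1/4\Big\}.
\end{eqnarray*}
Here $\hat f$ ranges over all estimators based on $X_0,\dots,X_n$, and it may depend on $r$ and $p$. Clearly $R_n\leq R_n^\infty$.

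If the quantile functions of $p$ and $\tilde p$ differ by at most $\delta$, we can couple the innovations so that $|\tilde\eps_t-\eps_t|\leq\delta$ for all $t$. Iterating (\ref{nlar}) then gives
\begin{equation}\label{couple}
|\tilde X_t-X_t|\leq\delta/(1-\rho)\quad\mbox{almost surely.}
\end{equation}

A perturbation of $p$ also changes $\nu$, through the dynamics, and we first control this feedback. Choose an interval $I=[y_0-4d,y_0+4d]$, with $0<d\leq1$, on which $p\geq2c_0>0$. Choose smooth functions $\zeta_0,\zeta_1$ supported in $I$ with $\int y^j\zeta_l(y)dy=\mathbf{1}_{j=l}$ for $j,l\in\{0,1\}$. For $h$ supported in $I$, put
$$
|h|_*=\sup_y\Big|\int_{-\infty}^yh\Big|\leq\|h\|_1,\qquad h^\circ=h-\zeta_0\int h-\zeta_1\int yh(y)dy.
$$
The moments of order $0$ and $1$ of $h^\circ$ vanish. An integration by parts gives $\|h^\circ-h\|_{H^2}\leq C|h|_*$, and hence $|h^\circ|_*\leq C|h|_*$.

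\begin{lemma}\label{lem:pert}
Let $h$ be supported in $I$, with $\|h^\circ\|_{H^2}\leq1$ and $\|h^\circ\|_\infty\leq c_0$. Then $\tilde p=p+h^\circ$ is a centered density, its quantile function is within $C|h|_*$ of that of $p$, and
$$
\|\tilde f-f-h*\nu\|_\infty\leq C|h|_*.
$$
Moreover $\|\tilde f-f\|_1\to0$ as $\|h\|_1\to0$. These bounds are uniform over all $r$ with Lipschitz constant at most $\rho$.
\end{lemma}
\noindent {\bf Proof}. The two distribution functions agree outside $I$ and differ by at most $|h^\circ|_*$. Both have slope at least $c_0$ on $I$. Thus (\ref{couple}) holds with $\delta=C|h|_*$. Now
\begin{equation}\label{feedback}
\tilde f-f=h^\circ*\nu+\tilde p*(\tilde\nu-\nu),
\end{equation}
and the last term is bounded by $C\delta\|\tilde p'\|_\infty$. This gives the uniform bound. Writing instead $\tilde f-f=h^\circ*\tilde\nu+p*(\tilde\nu-\nu)$, we get $\|\tilde f-f\|_1\leq\|h^\circ\|_1+\sup_{|y|\leq C\delta}\|\tau_yp-p\|_1$, which tends to $0$. $\square$\\

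The next lemma applies the two-point method and Fano's inequality \cite{Tsybakov09}.

\begin{lemma}\label{lem:test}
There are constants $c,C_1,n_0$, depending only on $p$, $I$ and $\rho$, with the following property. Let $n\geq n_0$, $0<b\leq1$, $\gamma>0$ and $x_0\in\R$. Let $h$ be supported in $[y_0-3d,y_0+3d]$, with
$$
\|h\|_2\leq1,\quad \|h\|_{H^2}\leq b^{-2},\quad h*\nu(x_0)\geq\gamma,\quad |h|_*\leq\gamma/C_1.
$$
Then $R_n\geq c\gamma\min(b^2,n^{-1/2})$. If moreover $16\leq L\leq n$ and there are $y_1,\dots,y_L\in[0,d]$ with $h*\nu(x_0+y_l-y_j)\leq\gamma/2$ for all $j<l$, then
$$
R_n^\infty\geq c\gamma\min\big(b^2,\sqrt{n^{-1}\log L}\big).
$$
\end{lemma}
\noindent {\bf Proof}. We start with the second claim. For a small constant $c_1$, let
$$
\theta=c_1\min\big(b^2,\sqrt{n^{-1}\log L}\big),\qquad p_l=p+\theta(\tau_{y_l}h)^\circ.
$$
Then $\|p_l-p\|_{H^2}\leq Cc_1$, so Lemma \ref{lem:pert} applies. The quantile functions move by at most $C\theta\leq n^{-2/5}$, so $(r,p_l)\in\mathcal{N}_n$. If $C_1$ is large, the marginal densities $f_l$ satisfy, for $j<l$,
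$$
(f_l-f_j)(x_0+y_l)\geq\theta(\gamma/2-C|h|_*)\geq\theta\gamma/4.
$$
An estimator with uniform error less than $\theta\gamma/8$ therefore identifies $l$.

Since $r$ is common to these models, observing the sample amounts to observing $(X_0,\eps_1,\dots,\eps_n)$, whose density is $f_l\otimes p_l^{\otimes n}$. By Lemma \ref{lem:pert}, this is within $o(1)$ of $f\otimes p_l^{\otimes n}$ in total variation. The Kullback--Leibler divergence of the latter from $f\otimes p^{\otimes n}$ is at most $n\int_I(p_l-p)^2/p\leq Cn\theta^2$. By Fano's inequality, the average probability of identifying $l$ is at most
$$
\frac{Cn\theta^2+\log2}{\log L}+o(1)\leq Cc_1^2+\frac14+o(1)<\frac34 .
$$
Hence $R_n^\infty\geq\theta\gamma/8$.

For the first claim, compare $p$ and $p+\theta h^\circ$ with $\theta=c_1\min(b^2,n^{-1/2})$. The marginal densities differ by at least $\theta\gamma/2$ at $x_0$. By Pinsker's inequality, the laws of the sample are at total variation distance at most $Cc_1+o(1)<1/2$. No test is then correct with probability $3/4$ under both, so $R_n\geq\theta\gamma/4$. $\square$\\

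The lower bounds involve the part of $Q(b)$ which comes from the heavy bins of a window of unit length:
$$
Q^*(b,\Lambda)=\sup_{k\in\Z}\ \sum_{k\leq j\leq k+1/b}\pi_j^2\,\mathbf{1}\{\pi_j\geq\Lambda b\}.
$$
Since $\sum\pi_j=1$, and by the argument of III, we have
\begin{equation}\label{qstar}
Q^*(b,\Lambda)\geq Q^*(b,0)-\Lambda b,\qquad Q^*(b,0)\geq cb.
\end{equation}

\begin{theorem}\label{th:lower}
Assume $\B_1$--$\B_3$ and let $0<\eta<1$. For all large $n$,
$$
R_n\geq c\,b_n^{3/2}\,Q^*(b_n,0)^{1/2},\qquad
R_n^\infty\geq c_\eta\,\beta_n^{3/2}\,Q^*(\beta_n,\beta_n^{-\eta})^{1/2}.
$$
\end{theorem}
\noindent {\bf Proof}. We perturb $p$ by a smoothed and reflected piece of the histogram of $\nu$. Let $b\leq d$ and $\Lambda\geq3C_1$, and suppose that $Q^*(b,\Lambda)>0$. Cutting a unit window into a bounded number of pieces, we find $k\in\Z$ and a set $J$ of integers in $[k,k+d/b]$ such that
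$$
\pi_j\geq\Lambda b\quad(j\in J),\qquad S=\sum_{j\in J}\pi_j^2\geq cQ^*(b,\Lambda).
$$
Fix a smooth $\chi$ with $\mathbf{1}_{[0,1]}\leq\chi\leq\mathbf{1}_{[-1,2]}$. Put $x_0=y_0+kb$ and
$$
g(y)=\sum_{j\in J}\pi_j\,\chi\Big(\frac{x_0-y}b-j\Big).
$$
This function is nonnegative and supported in $[y_0-3d,y_0+3d]$. It satisfies
$$
g*\nu(x_0)\geq S,\qquad \|g\|_1\leq3b\sum_{j\in J}\pi_j\leq\frac{3S}\Lambda,\qquad \|g\|_2+b^2\|g\|_{H^2}\leq C_2\sqrt{bS},
$$
the last bound because the supports of the terms have bounded overlap. Set $h=g/(C_2\sqrt{bS})$ and $\gamma=\sqrt{S/b}/C_2$. Then $|h|_*\leq\|h\|_1\leq3\gamma/\Lambda$, and the first conditions of Lemma \ref{lem:test} hold.

By Markov's inequality, the set $E=\{y:h*\nu(x_0+y)>\gamma/2\}$ has Lebesgue measure at most $6/\Lambda$. We can therefore choose $L=\lfloor d\Lambda/6\rfloor$ points of $[0,d]$ one after the other, with $y_l\notin\bigcup_{j<l}(y_j+E)$. For $b=\beta_n$ and $\Lambda=\beta_n^{-\eta}$ we have $\log L\asymp\log n$, and Lemma \ref{lem:test} gives the bound on $R_n^\infty$.

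For $b=b_n$ and $\Lambda=3C_1$, the lemma gives $R_n\geq cb_n^{3/2}Q^*(b_n,3C_1)^{1/2}$. In view of (\ref{qstar}), it remains to prove that $R_n\geq cn^{-1/2}$. Here the feedback is not negligible, and we argue differently.

Fix a nonzero smooth $h$ supported in $I$ with $h=h^\circ$. Its Fourier transform has isolated zeros and $a(0)=1$, so $h*\nu$ is not identically zero. Choose $x_1$ with $|h*\nu(x_1)|=2\gamma>0$, and let $\tilde p=p+\theta h$ with $\theta=c_1n^{-1/2}$. The function $\Phi(z)=\tilde p(x_1-r(z))$ is bounded and Lipschitz, uniformly in $n$. By (\ref{feedback}),
$$
2\gamma\theta\leq\|\tilde f-f\|_\infty+\big|\E[\Phi(\tilde X_0)-\Phi(X_0)]\big|.
$$
Using a piecewise linear cutoff, write $\Phi=\Phi_1+\Phi_2$, where $\Phi_1$ vanishes outside $[-A-2,A+2]$ and $\Phi_2$ vanishes on $[-A-1,A+1]$. The bounds and Lipschitz constants of both pieces do not depend on $A$. The piece $\Phi_1$ contributes at most $C(A+2)\|\tilde f-f\|_\infty$. Since $|\tilde X_0-X_0|\leq C\theta\leq1$ by (\ref{couple}), the piece $\Phi_2$ contributes at most $C\theta\,\Pb(|X_0|>A)$. This is less than $\gamma\theta$ for a large fixed $A$. Thus $\|\tilde f-f\|_\infty\geq c\theta$. The two-point argument of Lemma \ref{lem:test}, applied at a point where $|\tilde f-f|\geq c\theta/2$, completes the proof. $\square$\\

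Combining the two theorems gives our main result.

\begin{theorem}\label{th:main}
Assume $\B_1$--$\B_4$. As $n\to\infty$:
\begin{itemize}
\item[$(i)$] $R_n\asymp n^{-3/8}\,Q(n^{-1/4})^{1/2}$, and $R_n\leq R_n^\infty\leq C\sqrt{\log n}\,R_n$.
\item[$(ii)$] If $Q(b)\geq b^\alpha$ for some $\alpha<1$ and all small $b$, then
$$
R_n^\infty\asymp(n^{-1}\log n)^{3/8}\;Q\big((n^{-1}\log n)^{1/4}\big)^{1/2}.
$$
\item[$(iii)$] $R_n\asymp n^{-1/2}$ if and only if $\nu$ has a square integrable density. If $\mathcal{E}_\kappa(\infty)<\infty$ for some $\kappa>1$, then also $R_n^\infty\asymp n^{-1/2}$.
\item[$(iv)$] If $\nu$ has an atom, then $R_n^\infty\asymp(n^{-1}\log n)^{3/8}$. Otherwise $R_n^\infty$ is of smaller order.
\end{itemize}
All the upper bounds are reached by $\hat f_{b_n}$ or $\hat f_{\beta_m}$.
\end{theorem}
\noindent {\bf Proof}. The models of $\mathcal{N}_n$ satisfy $\B_1$--$\B_3$ with $2K+2$ in place of $K$. By (\ref{couple}) and (\ref{doubling}), they satisfy $\tilde Q(b)\leq\bar Q(2b)\leq5Q(b)$ for $b\geq b_n$. Theorem \ref{th:upper} with $\lambda=3$ gives
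\begin{equation}\label{upper}
R_n\leq C\Psi(b_n),\qquad R_n^\infty\leq C\Psi(\beta_n),
\end{equation}
and $\Psi(\beta_n)\leq C\sqrt{\log n}\,\Psi(b_n)$ by (\ref{doubling}).

Under $\B_4$, the bins outside a fixed bounded interval contribute at most $Cb$ to $Q(b)$, by the Cauchy--Schwarz inequality. Hence $Q(b)\leq CQ^*(b,0)$, and Theorem \ref{th:lower} gives $(i)$. In case $(ii)$, choose $0<\eta<1-\alpha$ with $\eta<1$. By (\ref{qstar}), $Q^*(b,b^{-\eta})\geq cQ(b)$ for small $b$, and Theorem \ref{th:lower} applies again.

By $(i)$, $R_n\asymp n^{-1/2}$ if and only if $Q(b_n)/b_n$ is bounded. This holds if $\nu$ has a square integrable density. Conversely, it implies $a\in L^2$ by (\ref{energy}). Next, (\ref{couple}) gives $|\tilde a(u)-a(u)|\leq C|u|n^{-2/5}$ on $\mathcal{N}_n$, so that
$$
\tilde{\mathcal{E}}_\kappa(n^{1/4})\leq2\mathcal{E}_\kappa(\infty)+Cn^{3/4-4/5}\log^\kappa n.
$$
Part $(iii)$ of Theorem \ref{th:upper}, with a larger $K$, now proves the rest of $(iii)$.

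Finally, if $\nu$ has an atom then $Q(b)\geq c$, and $(ii)$ applies. If not, $Q(b)\leq\bar Q(b)\to0$, and $(iv)$ follows from (\ref{upper}). $\square$\\

Let us relate $(iv)$ to the Frequency Polygon itself. With bin width $\beta_n$, Wu's oscillation theorem \cite{Wu06}, used as in \cite{Lardjane22}, bounds its stochastic error by $O(\sqrt{\log n/(n\beta_n)})$ almost surely. Its bias is $O(\beta_n^{3/2})$, because it reproduces affine functions and $f'$ is H\"older continuous of order $1/2$. With this width it therefore converges at the rate $(n^{-1}\log n)^{3/8}$. When $\nu$ has an atom, no estimator improves on this rate throughout $\mathcal{N}_n$, even if $r$ is known.

Two cases are not settled here. Without $\B_4$, Theorems \ref{th:upper} and \ref{th:lower} still hold, but we do not claim that they match. When $Q(b)/b$ grows more slowly than any power of $1/b$, Theorem \ref{th:main} in general determines $R_n^\infty$ only within a factor $\sqrt{\log n}$. Section \ref{sec:chirp} shows that the order of $Q$ is not enough to determine it there.

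\section{Examples}\label{sec:ex}

\subsection{Threshold autoregressive models}

Let $r(x)=\theta_+\max(x,0)+\theta_-\min(x,0)$ with $|\theta_\pm|<1$, and let $p$ be positive everywhere. Then $f>0$ and $\B_4$ holds. If one of the slopes vanishes, $\nu$ has an atom at $0$. If neither does, we integrate by parts on each half-line and use $f'\in L^2$. This bounds $|u\,a(u)|$ by a constant plus a square integrable function, so $\mathcal{E}_2(\infty)<\infty$. By Theorem \ref{th:main},
$$
R_n^\infty\asymp\left\{\begin{array}{ll}n^{-1/2}&\mbox{if }\theta_+\theta_-\neq0,\\[2pt](n^{-1}\log n)^{3/8}&\mbox{if }\theta_+\theta_-=0.\end{array}\right.
$$

\subsection{Smooth threshold models}

Let $r(x)=\frac12\tanh x$, and let $p(x)$ be proportional to $1/\cosh(\alpha x)$, with $0<\alpha<1$. Since $r$ is bounded, $f(x)\asymp e^{-\alpha|x|}$. Also $r'(x)\asymp e^{-2|x|}\asymp\frac12-|r(x)|$. The density of $\nu$ is therefore of order $(\frac12-|y|)^{\alpha/2-1}$ on $]-\frac12,\frac12[$, and
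$$
Q(b)\asymp b^\alpha\sum_{1\leq j\leq1/b}j^{\alpha-2}\asymp b^\alpha.
$$
Thus
$$
R_n\asymp n^{-(3+\alpha)/8},\qquad R_n^\infty\asymp(n^{-1}\log n)^{(3+\alpha)/8}.
$$
One analytic, strictly increasing regression function produces every exponent in $]3/8,1/2[$, according to the tails of the noise.

\subsection{Models with turning points}

Let $r(x)=\frac12\cos x$ and let $p$ be the standard Gaussian density. The sum $\sum_kf(x+2\pi k)$ lies between two positive constants, so the density of $\nu$ is of order $(\frac14-y^2)^{-1/2}$. The $j$-th bin from an endpoint has mass at most $C\sqrt{b/j}$, and at least $c\sqrt{b/j}$ if $j\geq2$, for $j\leq1/(2b)+1$. Hence $Q(b)\asymp b\log(1/b)$. For small $b$, the bins with $2\leq j\leq b^{-1/2}$ have mass larger than $b^{4/5}$, and they already contribute $cb\log(1/b)$. So $Q^*(b,b^{-1/5})\asymp Q(b)$, and Theorem \ref{th:lower} and (\ref{upper}) give
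$$
R_n\asymp\sqrt{\frac{\log n}n},\qquad R_n^\infty\asymp\frac{\log n}{\sqrt n}.
$$

\subsection{Increasing models with an oscillating slope}\label{sec:chirp}

Let $p$ be the standard Gaussian density, and let $\mathcal{C}$ be the set of $C^1$ functions with $r(0)=0$ and $1/4\leq r'\leq1/2$. For $r\in\mathcal{C}$, the density of $\nu$ is bounded by $4\|p\|_\infty$. Thus $Q(b)\asymp b$ and $R_n\asymp n^{-1/2}$, as for a threshold model with nonzero slopes. The uniform error can nevertheless be larger.

\begin{proposition}
We have $\sup_{r\in\mathcal{C}}R_n^\infty\asymp(n^{-1}\log n)^{1/2}$. Moreover, there is a single $r\in\mathcal{C}$ such that $\mathcal{E}_\kappa(\infty)<\infty$ for all $0<\kappa<1$ and $\sqrt n\,R_n^\infty\to\infty$.
\end{proposition}
In particular, the threshold $\kappa=1$ in Theorem \ref{th:main} $(iii)$ cannot be lowered.\\

\noindent {\bf Proof}. The upper bound follows from (\ref{upper}), whose constants are uniform over $\mathcal{C}$. For the lower bounds, let $k_j=4^{2^j}$ for $j\geq1$, and take weights $\omega_j\geq0$ with $\sum\omega_j\leq1$. Define $r=s^{-1}$, where
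$$
s(0)=0,\qquad s'(y)=3+\sum_{l\geq1}\omega_l\cos(k_ly^2).
$$
Then $r\in\mathcal{C}$ and $\nu$ has density $f(s(y))s'(y)$. The constants below do not depend on the weights.

Since $k_{j+1}=k_j^2$, there is an index $j=j(n)$ with $n^{1/10}<k_j\leq n^{1/5}$. We use Lemma \ref{lem:test} with $y_0=x_0=0$, $d=1$, $b=\beta_n$ and
$$
h(y)=\zeta(-y)\cos(k_jy^2),
$$
where $\zeta\geq0$ is smooth, supported in $[1,2]$, and $\|\zeta\|_2=1$. We have $\|h\|_{H^2}\leq Ck_j^2\leq\beta_n^{-2}$. Recall van der Corput's estimate: if $\phi'$ is monotone and $|\phi'|\geq T$ on an interval, then $|\int He^{i\phi}|\leq C(\sup|H|+\int|H'|)/T$ on that interval. It gives $|h|_*\leq C/k_j$.

For $0\leq x\leq1/2$, put $H_x(y)=\zeta(y-x)f(s(y))$, so that
$$
h*\nu(x)=\int H_x(y)\cos(k_j(y-x)^2)\,s'(y)\,dy.
$$
Expanding $s'$ produces the phases $k_j(y-x)^2$ and $k_j(y-x)^2\pm k_ly^2$. On the support of $H_x$ we have $1\leq y-x\leq2$ and $1\leq y\leq5/2$, and distinct $k_l$ differ by a factor at least $16$. So each phase has an affine derivative of modulus at least $k_j$, except $k_j(y-x)^2-k_jy^2$. Therefore
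$$
h*\nu(x)=\frac{\omega_j}2\int H_x(y)\cos\big(k_j(x^2-2xy)\big)dy+O(1/k_j).
$$
Since $p$ is Gaussian and $\E\mu_0^2\leq C$, we have $f\geq c$ on $[2,8]\supset s([1,2])$. Hence $h*\nu(0)\geq c\omega_j-C/k_j$. For $k_j^{-1/2}\leq x\leq1/2$, van der Corput's estimate gives $|h*\nu(x)|\leq Ck_j^{-1/2}$. If $\omega_j\geq k_j^{-1/4}$, Lemma \ref{lem:test} thus applies with $\gamma=c\omega_j$, $L=\sqrt{k_j}/2$ and $y_l=lk_j^{-1/2}$. It yields
$$
R_n^\infty\geq c\,\omega_{j(n)}\sqrt{n^{-1}\log n}.
$$
Taking $\omega_{j(n)}=1$ and all other weights zero proves the first claim.

For the second, take $\omega_l=l\,2^{-l/2}/10$ for all $l$. Since $2^{j(n)}\asymp\log n$, we get $\sqrt n\,R_n^\infty\geq c\log\log n$. The function $f\circ s$ is in $H^1$, and $g_l(y)=f(s(y))\cos(k_ly^2)$ satisfies $\|g_l\|_2\leq C$ and $\|g_l'\|_2\leq Ck_l$. Splitting the frequencies at $|u|=k_l^2$, we see that the Fourier transform of $g_l$ has norm at most $C2^{l\kappa/2}$ in $L^2(\log^\kappa(2+|u|)du)$. As $\sum\omega_l2^{l\kappa/2}<\infty$ for $\kappa<1$, we conclude that $\mathcal{E}_\kappa(\infty)<\infty$. $\square$

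\end{document}
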